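# Optimal tests for a horizontal shift between time varying regression quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether two time varying quantile regression curves agree after an unknown horizontal shift. The squared integrated test of Dhar and Wu (2023) needs strictly monotone curves, and the local alternatives covered by its theory are of larger order than $n^{-4/13}$. We construct a wild bootstrap test that detects the same alternatives at the rate $n^{-1/2}$. It needs neither monotonicity nor local stationarity, and the two samples may be dependent. We also determine the cost of not knowing the shift. For $\beta$-Hölder curves, $\beta>3/2$, with at most $k\le n$ monotone pieces, the minimax $L^2$ separation rate is $(\sqrt{\log(ek)}/n)^{2\beta/(4\beta+1)}$, and the test attains it without knowledge of $k$. If $\beta$ is also unknown, $\log(ek)$ becomes $\log(ek)+\log\log n$, which is again optimal.

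*Keywords:* bootstrap, comparison of curves, minimax testing, non-stationary time series, piecewise monotone function, quantile regression.

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) describe how covariates act on different parts of a conditional distribution. For time series these effects may change over time. Inference for the resulting curves was developed by Zhou and Wu (2009), Zhou (2010) and Wu and Zhou (2017). When two series are available, one may ask whether one curve is a delayed copy of the other.

For $s=1,2$, we observe
$$y_{i,s}=\mathbf x_{i,s}^\top\boldsymbol\theta_s(i/n_s)+e_{i,s},\qquad i=1,\dots,n_s.\tag{1.1}$$
Here $\mathbf x_{i,s}\in\mathbb R^{p_s}$, and the conditional $\tau$-quantile of $e_{i,s}$ given $\mathbf x_{i,s}$ is zero. Fix non-zero vectors $\mathbf c_s$, and put $m_s=\mathbf c_s^\top\boldsymbol\theta_s$ and $n=\max(n_1,n_2)$. The hypothesis is
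$$H_0:\quad m_1(t)=m_2(t+d)\ \text{ for all }t\in[0,1-d],\ \text{ for some unknown }d\in[0,1).\tag{1.2}$$

Dhar and Wu (2023) introduced this problem. They assume locally stationary data, coefficients with Lipschitz second derivatives, and $m_s'>0$. Their main result, Theorem 3.1 there, gives the null distribution of a squared integrated test (SIT) and its power against
$$(m_1^{-1})'-(m_2^{-1})'=\rho_n\kappa.\tag{1.3}$$
The rate is $\rho_n=(nb_n^{5/2})^{-1/2}$, where $b_n$ is a bandwidth. Their condition (B1) implies $b_n^2=o(\rho_n)$, and hence $n^{4/13}\rho_n\to\infty$. Their Remark 2.1 leaves piecewise monotone curves open, and notes that some alternatives would then have to be excluded.

Our first contribution is a test of (1.2) under weaker conditions. It uses no shape restriction and no local stationarity, and it needs only Hölder smoothness above $3/2$. Its level holds uniformly, even when $d$ is not identifiable.

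The second contribution is the parametric rate. The power against (1.3) tends to one as soon as $\sqrt n\rho_n\to\infty$. For strictly increasing curves, the procedure also gives a confidence set for $d$ of diameter $O_p(n^{-1/2})$.

The third contribution is the minimax rate for curves with $k$ monotone pieces, with matching lower bounds. For bounded $k$ it is $n^{-2\beta/(4\beta+1)}$, the classical rate for detecting a signal when there is no shift to find (Ingster and Suslina, 2003). In general the unknown shift costs a power of $\log(ek)$.

The closest minimax result is that of Collier (2012), which builds on the work of Collier and Dalalyan (2015). For periodic Sobolev curves in Gaussian white noise, Collier proves the upper bound $(\sqrt{\log n}/n)^{2\beta/(4\beta+1)}$ and the lower bound $n^{-2\beta/(4\beta+1)}$. Our rate has the order of his upper bound when $k$ is a power of $n$, and is strictly smaller whenever $\log k=o(\log n)$. Dette, Dhar and Wu (2021) test for shifts between convex mean curves at a non-parametric local rate. Dette, Wagener and Volgushev (2013) detect Pitman alternatives when comparing quantile curves without a shift.

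Several ingredients are borrowed. Rejecting when a quadratic statistic is large at every shift is the approach of Collier and Dalalyan. Combining resolutions follows Spokoiny (1996), Horowitz and Spokoiny (2002) and Baraud, Huet and Laurent (2003). Brown, Cai and Zhou (2008) used block medians to reach a Gaussian model. The main new ingredient is Proposition 2.1, which bounds the number of shifts at which two piecewise monotone curves can nearly match.

Section 2 describes the test, and Section 3 states the results. Section 4 concerns implementation, and Section 5 dependence between the samples. All proofs are in Sections A–D.

## 2 Methodology

We write $\|\cdot\|$ for the $L^2[0,1]$ norm and for operator norms. The $L^1$ and supremum norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Let $P_r$ be the projection that averages a function over each of the $2^r$ dyadic intervals of length $2^{-r}$. For a pair $\mathbf f=(f_1,f_2)$, define
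$$D_d\mathbf f(u)=f_1((1-d)u)-f_2(d+(1-d)u),\quad u\in[0,1],\qquad A_{r,d}=P_rD_d .$$
Put $\mathbf m=(m_1,m_2)$ and $g_d=D_d\mathbf m$. Then $\|g_d\|^2$ is the mean squared difference between the shifted curves on their overlap, and (1.2) says that some $g_d$ vanishes.

The class $\mathcal H(\beta,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. A function belongs to $\mathcal M_k$ if $[0,1]$ splits into at most $k$ intervals on each of which it is monotone, not necessarily strictly. The class $\mathcal M_\infty$ is unrestricted.

A shift is hard to rule out when $g_d$ is visible only at a fine resolution. There are few such shifts.

**Proposition 2.1.** *Let $\beta>1$, $L>0$ and $\bar d\in(0,1)$. There is $C=C(\beta,L,\bar d)$ with the following property. If $m_1,m_2\in\mathcal H(\beta,L)\cap\mathcal M_k$, $b=2^{-r}$ for an integer $r\ge0$, and $\lambda\ge2$, then*
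$$S=\big\{d\in[0,\bar d]:\ \|g_d\|\ge b^\beta,\ \ \|P_{r-j}g_d\|\le\lambda2^{-j/8}b^\beta\ \text{ for }0\le j\le r\big\}$$
*can be covered by $k\lambda^C$ intervals of length $b$.*

The number of intervals does not depend on $b$, and no lower bound on the slopes is needed.

### 2.1 Local linear quantile estimates on blocks

Fix $\beta_0\in(3/2,2]$, a lower bound for the smoothness, and $\gamma\in(1/(2\beta_0),1/3)$. Put $J=\lceil n^\gamma\rceil$, $h=1/J$ and $t_j=(j-1/2)h$ for $1\le j\le J$. Split the $j$th block into an inner and an outer half:
$$B_{j,1}=(t_j-h/4,\,t_j+h/4],\qquad B_{j,2}=(t_j-h/2,\,t_j+h/2]\setminus B_{j,1}.$$
Let $\psi_\tau(x)=\tau-\mathbf 1(x\le0)$ and $\rho_\tau(x)=x\psi_\tau(x)$. For $v=1,2$, let $(\hat{\mathbf a}_0,\hat{\mathbf a}_1)$ be a measurable minimiser of
$$\sum_{i:\ i/n_s\in B_{j,v}}\rho_\tau\Big(y_{i,s}-\mathbf x_{i,s}^\top\mathbf a_0-\frac{i/n_s-t_j}{h}\,\mathbf x_{i,s}^\top\mathbf a_1\Big).\tag{2.1}$$
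Set $Y_{s,j,v}=\mathbf c_s^\top\hat{\mathbf a}_0$ and $\mathbf Y_{j,v}=(Y_{1,j,v},Y_{2,j,v})$.

Let $\phi_j$ be the continuous piecewise linear function on $[0,1]$ with knots $t_2,\dots,t_{J-1}$ and $\phi_j(t_l)=\mathbf 1(j=l)$. Define
$$\hat{\mathbf m}=\sum_{j=1}^J\frac{\mathbf Y_{j,1}+\mathbf Y_{j,2}}2\,\phi_j,\qquad\hat{\boldsymbol\eta}_j=\frac{\mathbf Y_{j,1}-\mathbf Y_{j,2}}2.\tag{2.2}$$
The two halves estimate the same value and are nearly independent. Their half-difference therefore reproduces the covariance of their average.

### 2.2 Basic ideas and the test

Put $r_\beta=\lfloor2\log_2n/(4\beta+1)\rfloor$ and $R=r_{\beta_0}$. Choose $r^\circ\in\{0,\dots,R\}$, and set
$$\pi_r=2\log\big(2+\min(r,|r-r^\circ|)\big),\qquad\omega_r(y)=\sqrt{2^ry}+y .$$
The statistic for a given shift is
$$T(d)=\max_{0\le r\le R}\frac{n\|A_{r,d}\hat{\mathbf m}\|^2-\hat\mu_r(d)}{\omega_r(\pi_r)},\qquad\hat\mu_r(d)=n\sum_{j=1}^J\|A_{r,d}(\hat{\boldsymbol\eta}_j\phi_j)\|^2.\tag{2.3}$$
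Let $V_1,\dots,V_J$ be independent standard normal variables, independent of the data. Define $T^*(d)$ by replacing $\hat{\mathbf m}$ in (2.3) with $\mathbf W^*=\sum_jV_j\hat{\boldsymbol\eta}_j\phi_j$. Let $\hat q(d)$ be the conditional $(1-\alpha)$-quantile of $T^*(d)$. The set of accepted shifts is
$$\hat{\mathcal C}=\big\{d\in[0,1):\ T(d)\le\hat q(d)+1/\log n,\ \ \|D_d\hat{\mathbf m}\|_\infty\le n^{-1/4}\big\}.\tag{2.4}$$
We reject (1.2) if $\hat{\mathcal C}$ is empty. When the shift is restricted to $[0,\bar d]$, we reject if $\hat{\mathcal C}\cap[0,\bar d]$ is empty.

## 3 Asymptotic Results

Fix $M>1$ and $\chi\in(0,1)$, and assume $n_s\ge n/M$. Let $\mathcal P_n$ be the set of joint laws of the two samples that satisfy (1.1) and the following conditions for all $i$ and $s$.

**(A1)** Each component of $\boldsymbol\theta_s$ belongs to $\mathcal H(\beta_0,M)$.

**(A2)** $\mathbb E\exp(|\mathbf x_{i,s}|/M)\le M$. There is a sequence $(\varepsilon_\nu)_{\nu\in\mathbb Z}$ of independent random elements, common to both samples, such that for each integer $q\ge1$ some function $(\mathbf x_{i,s}^{(q)},e_{i,s}^{(q)})$ of $\{\varepsilon_\nu:|\nu-in/n_s|\le q\}$ satisfies
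$$\mathbb E|\mathbf x_{i,s}-\mathbf x_{i,s}^{(q)}|+\mathbb E|e_{i,s}-e_{i,s}^{(q)}|\le M\chi^q .$$

**(A3)** $\mathbb P(e_{i,s}\le0\mid\mathbf x_{i,s})=\tau$. The conditional density $f_{i,s}(\cdot\mid\mathbf x_{i,s})$ exists, is bounded by $M$ and is $M$-Lipschitz.

**(A4)** The smallest eigenvalue of $\mathbb E[f_{i,s}(0\mid\mathbf x_{i,s})\mathbf x_{i,s}\mathbf x_{i,s}^\top]$ is at least $1/M$.

The law of $(\mathbf x_{i,s},e_{i,s})$ may change abruptly with $i$. Section 5 checks that the conditions of Dhar and Wu (2023) imply (A1)–(A4).

Fix $L>0$ and $\bar d\in(0,1)$. The bound $\bar d$ keeps the overlap from vanishing in uniform statements. It does not enter (2.4). Among the laws in $\mathcal P_n$ with $m_1,m_2\in\mathcal H(\beta,L)\cap\mathcal M_k$, let

- $\mathcal N_n(\beta,k)$ consist of those with $g_d=0$ for some $d\le\bar d$;
- $\mathcal A_n(\beta,k,\rho)$ consist of those with $\inf_{d\le\bar d}\|g_d\|\ge\rho$.

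Finally, write
$$\mathcal Ig(u)=\int_0^ug,\qquad\Lambda_k=\log\big(e\min(k,n)\big),\qquad\varrho_n(\beta,\Lambda)=\big(\sqrt\Lambda/n\big)^{2\beta/(4\beta+1)}.$$

**Theorem 3.1.** *Let $\alpha,\epsilon\in(0,1)$ and $\beta\ge\beta_0$. There is a constant $a$ such that the following statements hold, with $o(1)$ terms that are uniform over $\mathcal P_n$ and $k$.*

*(a) Uniformly over $d\le\bar d$ with $\|g_d\|_\infty\le n^{-3/4}$, we have $\mathbb P(d\notin\hat{\mathcal C})\le\alpha+o(1)$. In particular, the test has asymptotic level $\alpha$.*

*(b) With probability at least $1-\epsilon-o(1)$,*
$$\|\mathcal Ig_d\|\le a/\sqrt n\quad\text{for every }d\in\hat{\mathcal C}\cap[0,\bar d].$$

*(c) Take either $r^\circ=r_\beta$ and $\Lambda=\Lambda_k$, or $r^\circ=0$ and $\Lambda=\Lambda_k+\log\log n$. For every $k\in\{1,2,\dots,\infty\}$ and every law in $\mathcal A_n(\beta,k,a\varrho_n(\beta,\Lambda))$,*
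$$\mathbb P\big(\hat{\mathcal C}\cap[0,\bar d]=\emptyset\big)\ge1-\epsilon-o(1).$$
*This is uniform over $\beta$ in bounded subsets of $[\beta_0,\infty)$.*

Part (b) gives power whenever the integrated difference exceeds $a/\sqrt n$ at every shift. Part (c) also covers oscillating differences, whose integrals are small. The test never uses $k$ or $L$, and for $r^\circ=0$ it does not use $\beta$.

Both rates in (c) are optimal.

**Theorem 3.2.** *Suppose that $M$ is large enough in terms of $\tau$, $p_s$ and $\mathbf c_s$. Let $\epsilon\in(0,1)$.*

*(a) For $\beta\ge\beta_0$ there is $a>0$ such that, for all large $n$, all $k$ and every test $\varphi$,*
$$\sup_{\mathcal N_n(\beta,k)}\mathbb E\varphi+\sup_{\mathcal A_n(\beta,k,\,a\varrho_n(\beta,\Lambda_k))}\mathbb E(1-\varphi)\ge1-\epsilon .$$

*(b) For $\beta_0\le\beta_1<\beta_2$ there is $a>0$ such that, for all large $n$ and every test $\varphi$,*
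$$\sup_{\mathcal N_n(\beta_2,1)}\mathbb E\varphi+\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{\mathcal A_n(\beta,1,\,a\varrho_n(\beta,\log\log n))}\mathbb E(1-\varphi)\ge1-\epsilon .$$

The classes increase with $k$, and $\Lambda_k+\log\log n$ is at most twice the larger of its two terms. So (a) and (b) together match the adaptive rate of Theorem 3.1(c) for every sequence $k=k_n$.

We now specialise to the setting of the SIT, with the shift ranging over all of $[0,1)$.

**Corollary 3.3.** *Consider a sequence of laws in $\mathcal P_n$ with $m_1',m_2'>0$.*

*(a) Suppose that (1.2) holds with a shift $d_0\le\bar d$, and that $m_s'\ge c_0>0$. Then $\sup_{d\in\hat{\mathcal C}}|d-d_0|=O_p(n^{-1/2})$, where $\sup\emptyset=0$.*

*(b) Suppose that (1.3) holds on a fixed interval $[u_0,u_1]$ contained in the ranges of both curves. Let $\kappa$ be a fixed bounded function that is not almost everywhere zero there. If $\sqrt n\rho_n\to\infty$, then $\mathbb P(\hat{\mathcal C}=\emptyset)\to1$.*

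Thus the power tends to one along the local alternatives at which the SIT has limiting power strictly between $\alpha$ and one.

The order $n^{-1/2}$ cannot be improved. Take $m_2$ linear, $\kappa$ smooth and $m_1(0)=m_2(0)$. Then $\|m_1-m_2\|_\infty=O(\rho_n)$. In the Gaussian submodel of Section B.2, the Kullback–Leibler divergence from a null law is therefore $O(n\rho_n^2)$.

**Remark 3.1.** Theorem 3.1(a) is an upper bound on the rejection probability. Unlike the SIT, the test is not claimed to have limiting size exactly $\alpha$, and it may be conservative. Our optimality statements concern rates, not constants. We do not study finite sample behaviour.

## 4 Implementation of the test

Under the smoothness assumed by Dhar and Wu (2023), one may take $\beta_0=2$, $\gamma=0.3$ and $r^\circ=0$. No conditional density, long run covariance or inverse function has to be estimated.

**Algorithm 4.1.**

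(a) Solve the $4J$ linear programs (2.1), and form (2.2).

(b) For $d\in\{0,1/n,\dots,(n-1)/n\}$, compute $T(d)$ and obtain $\hat q(d)$ by simulating $V_1,\dots,V_J$.

(c) Reject if no grid point satisfies the two inequalities in (2.4).

The grid can only increase the power. It also preserves the level. If $g_{d_0}=0$, the grid point $d=\lfloor nd_0\rfloor/n$ has $\|g_d\|_\infty=O(1/n)$, so Theorem 3.1(a) applies to it.

## 5 Tests for mutually dependent series

Dependent samples need no modification. Condition (A2) lets both series use the same innovations. The multiplier $V_j$ is shared by the two coordinates of $\hat{\boldsymbol\eta}_j$, so the bootstrap retains their covariance.

Both sampling schemes of Dhar and Wu (2023) are covered. Their dependent series are already driven by one sequence of innovations. For independent series, attach the $i$th innovation of sample $s$ to the index $\lfloor in/n_s\rfloor$. In either case, approximate an observation by its conditional expectation given the most recent innovations. The $L^1$ error is at most the tail sum of the physical dependence measures, which decays geometrically under their (A3) and (A4). With their exponential moment bound, this gives our (A2).

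Their (A1) gives ours with $\beta_0=2$. After conditioning on $\mathbf x_{i,s}$, their (A2) and (A5) give our (A3), and their (A6) gives our (A4).

## A Sketch of the proofs and notation

A Bahadur representation and a Gaussian coupling reduce (2.2) to a Gaussian model, with an error of smaller order than $n^{-1/2}$. The level then depends on a single shift. For the power, the noise must be controlled at all shifts together. We group the shifts by their signal-to-noise ratio, and Proposition 2.1 bounds the size of each group. The lower bound uses a periodic curve with $k$ monotone pieces, which leaves of order $k$ possible shifts.

Below, $C$ and $c$ are positive constants depending only on the fixed parameters, and never on $n$ or $k$. They can be chosen uniformly for $\beta$ in bounded subsets of $[\beta_0,\infty)$. Put $\ell=nh$. The choice of $\gamma$ gives
$$h^{\beta_0}+\ell^{-3/4}\le Cn^{-1/2-c},\qquad\ell^{-1/2}\le Cn^{-1/3-c},\qquad2^Rh\le n^{-c}.\tag{A.1}$$

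An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$, uniformly over $\mathcal P_n$ and all indices. We write $X\prec z$ if $\{|X|\le n^\epsilon z\}$ is overwhelming for every $\epsilon>0$. Such bounds hold simultaneously over polynomially many indices.

We use three published inequalities.

**(T1)** Let $Z$ be a centred Gaussian vector with covariance $\Gamma$, and let $B$ be symmetric with rank at most $2^{r+1}$. For $y>0$,
$$\mathbb P\big(|\langle Z,BZ\rangle-\operatorname{tr}B\Gamma|>C\|B\|\|\Gamma\|\omega_r(y)\big)\le4e^{-y}.$$
This is Lemma 1 of Laurent and Massart (2000), applied to the positive and negative eigenvalues of $\Gamma^{1/2}B\Gamma^{1/2}$.

**(T2)** Let $X_j$ be independent centred symmetric $N\times N$ matrices with $\|X_j\|\le K$ and $\|\sum_j\mathbb EX_j^2\|\le\sigma^2$. Then (Tropp, 2012)
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\sigma^2+2Kt/3}\Big).$$

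**(T3)** Let $U_j$ be independent centred vectors in $\mathbb R^2$ with $|U_j|\le K$, and let $t>0$. On an enlarged space there is a centred Gaussian vector $Z$ with the covariance of $\sum_jU_j$ such that $\mathbb P(|\sum_jU_j-Z|>t)\le Ce^{-ct/K}$. This is due to Zaitsev (1987); see (1.1) in Berthet and Mason (2006).

## B Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

### B.1 Proof of Theorem 3.1

Proposition D.4 constructs a centred Gaussian pair of functions $\mathbf W$ with the properties listed next. Let $\Gamma_d$ be the covariance of $\sqrt nA_{R,d}\mathbf W$, and let $\hat\Gamma_d$ be the conditional covariance of $\sqrt nA_{R,d}\mathbf W^*$. Note that $\hat\mu_r(d)=\operatorname{tr}P_r\hat\Gamma_d$. Put
$$\mu_r(d)=\operatorname{tr}P_r\Gamma_d,\qquad N_r(d)=n\|A_{r,d}\mathbf W\|^2-\mu_r(d),\qquad s_r(d)=\sqrt n\|P_rg_d\|.$$
For $d\le\bar d$ we have $\|\Gamma_d\|\le C$, and so $\mu_r(d)\le C2^r$. There are $\epsilon_1\in(0,1/4)$ and an event $\mathcal E$ of probability at least $1-C/n$ on which, for all $r\le R$ and $d\le\bar d$,
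$$\|\hat{\mathbf m}-\mathbf m-\mathbf W\|_\infty\le n^{-1/2-\epsilon_1},\qquad\|\hat{\mathbf m}-\mathbf m\|_\infty\le n^{-1/3},\tag{B.1}$$
$$\|\hat\Gamma_d-\Gamma_d\|\le n^{-\epsilon_1},\qquad|\hat\mu_r(d)-\mu_r(d)|\le2^{r/2}n^{-\epsilon_1},\tag{B.2}$$
$$n|\langle A_{r,d}\mathbf m,A_{r,d}\mathbf W\rangle|\le C(1+s_r(d))\sqrt{\log n}.\tag{B.3}$$
Moreover, for $y\ge1$ and every interval $I\subset[0,\bar d]$ of length at most $2^{-r}$,
$$\mathbb P\Big(\sup_{d\in I}|N_r(d)|>C\omega_r(y)\Big)\le Ce^{-y}.\tag{B.4}$$

**Proof of (a).** On $\mathcal E$, the second inequality in (2.4) holds for large $n$ by (B.1).

Let $T^\circ=\max_rN_r(d)/\omega_r(\pi_r)$. On $\mathcal E$,
$$\sqrt n\|A_{r,d}\hat{\mathbf m}\|\le\sqrt n\|A_{r,d}\mathbf W\|+Cn^{-\epsilon_1}.$$
By (T1), $\sqrt n\|A_{r,d}\mathbf W\|\prec2^{r/2}$. Since $\omega_r(\pi_r)\ge2^{r/2}$, it follows from (B.2) that
$$T(d)\le T^\circ+\delta_n,\qquad\delta_n=n^{-\epsilon_1/4},$$
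with probability $1-o(1)$.

For a standard Gaussian vector $Z$ in the range of $P_R$, set
$$F(\Gamma)=\max_r\frac{\|P_r\Gamma^{1/2}Z\|^2-\operatorname{tr}P_r\Gamma}{\omega_r(\pi_r)}.$$
Then $T^\circ$ has the law of $F(\Gamma_d)$. Given the data, $T^*(d)$ has the law of $F(\hat\Gamma_d)$.

Positive semi-definite matrices satisfy $\|\hat\Gamma_d^{1/2}-\Gamma_d^{1/2}\|\le\|\hat\Gamma_d-\Gamma_d\|^{1/2}$. Hence, under (B.2), the matrix
$$\hat\Gamma_d^{1/2}P_r\hat\Gamma_d^{1/2}-\Gamma_d^{1/2}P_r\Gamma_d^{1/2}$$
has norm at most $Cn^{-\epsilon_1/2}$ and rank at most $2^{r+1}$. Apply (T1) with $y=\log n$. For large $n$, it gives $|F(\hat\Gamma_d)-F(\Gamma_d)|\le\delta_n$ except with conditional probability $p_n=4(R+1)/n$.

So on $\mathcal E$, the number $\hat q(d)+\delta_n$ is at least the $(1-\alpha-p_n)$-quantile of $T^\circ$. Since $2\delta_n\le1/\log n$ for large $n$, part (a) follows.

**An inequality for accepted shifts.** We have $\sum_re^{-\pi_r}\le C$. On $\mathcal E$, (T1) with $y=\pi_r+t$ shows that $T^*(d)>C(1+t)$ has conditional probability at most $Ce^{-t}$. Therefore $\hat q(d)\le C$ for all $d\le\bar d$.

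Let $d\in\hat{\mathcal C}\cap[0,\bar d]$. By (B.2),
$$n\|A_{r,d}\hat{\mathbf m}\|^2\le\mu_r(d)+C\omega_r(\pi_r).$$
The square root of the right side is at most $C\omega_r(\pi_r)$. So (B.1) gives, on $\mathcal E$,
$$n\|A_{r,d}(\mathbf m+\mathbf W)\|^2\le\mu_r(d)+C\omega_r(\pi_r),\qquad r\le R.\tag{B.5}$$
Expand the square and use (B.3). We obtain
$$s_r^2(d)\le C\big(\omega_r(\pi_r)+\log n+|N_r(d)|\big),\qquad r\le R.\tag{B.6}$$

**Proof of (b).** Let $t\ge1$. Cover $[0,\bar d]$ by $2^r$ intervals, and use (B.4) with $y=2r+t$. Except with probability $Ce^{-t}$, we get $n\|A_{r,d}\mathbf W\|^2\le Ct2^r$ for all $r\le R$ and $d\le\bar d$.

Since $\pi_r\le2\log(2+r)$, the right side of (B.5) is at most $C2^r$. By the triangle inequality, every accepted $d\le\bar d$ then satisfies
$$\|P_rg_d\|\le C(t2^r/n)^{1/2},\qquad r\le R.$$

If $P_rf=0$, then $\|\mathcal If\|\le2^{-r}\|f\|$. Write
$$g_d=P_0g_d+\sum_{r=1}^R(P_r-P_{r-1})g_d+(g_d-P_Rg_d),$$
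and bound the last term with (D.2). This yields
$$\|\mathcal Ig_d\|\le C\sum_{r=0}^R2^{-r}\|P_rg_d\|+C2^{-R(\beta_0+1)}\le C\sqrt{t/n},$$
because $2(\beta_0+1)/(4\beta_0+1)>1/2$. Now choose $t$ large.

**Proof of (c).** Put $b=2^{-r_\beta}$, so that $nb^{2\beta}\asymp b^{-1/2}$. For $0\le j\le r_\beta$, define the non-random quantities
$$w_j=\omega_{r_\beta-j}(\Lambda+j),\qquad X(d)=\max_{0\le j\le r_\beta}\frac{s_{r_\beta-j}^2(d)}{w_j}.$$
For either choice of $r^\circ$, we have $\pi_{r_\beta-j}\le\pi_{r_\beta}+j\le C(\Lambda+j)$. Also,
$$w_j\ge2^{(r_\beta-j)/2}+j\ge r_\beta/2\ge c\log n.$$
Thus (B.6) shows that, on $\mathcal E$, every accepted $d\le\bar d$ satisfies
$$X(d)\le C+C\max_j|N_{r_\beta-j}(d)|/w_j.\tag{B.7}$$

*Step 1: $X$ is large at every shift.* Choose $j$ with $2^j\le\Lambda^{1/(4\beta+1)}<2^{j+1}$. Then $(2^jb)^\beta\asymp\varrho_n(\beta,\Lambda)$. For large $a$, (D.2) gives
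$$\|P_{r_\beta-j}g_d\|\ge ca\varrho_n(\beta,\Lambda)\quad\text{for all }d\le\bar d.$$
Since $\Lambda=O(\log n)$, we also have
$$w_j\le C(\Lambda2^{-j}/b)^{1/2}\le C\Lambda^{2\beta/(4\beta+1)}b^{-1/2}\le Cn\varrho_n^2(\beta,\Lambda).$$
Hence $X(d)\ge ca^2$ on $[0,\bar d]$. This interval is therefore covered by the sets
$$S_l=\{d\le\bar d:\ 2^l\le X(d)<2^{l+1}\},\qquad l\ge l_0=\lfloor\log_2(ca^2)\rfloor.$$

*Step 2: covering $S_l$.* For $d\in S_l$ and every $j$,
$$\|P_{r_\beta-j}g_d\|^2\le2^{l+1}w_j/n\le C2^l(\Lambda+j)2^{-j/2}b^{2\beta}\le C2^l\Lambda\,2^{-j/4}b^{2\beta}.$$
For large $a$ we also have $\|g_d\|\ge b^\beta$. So Proposition 2.1 applies with $\lambda=C(2^l\Lambda)^{1/2}$. Together with the trivial covering, it shows that $S_l$ is covered by $K_l\le\min(k\lambda^C,1/b)$ intervals of length $b$. In particular, $\log K_l\le C(\Lambda+l)$.

*Step 3: the noise on $S_l$.* Apply (B.4) to these intervals, with $r=r_\beta-j$ and $y=\log K_l+j+l$. Note that $\omega_r(y)\le Clw_j$. Summing over $j$ and $l$ shows that, except with probability $Ce^{-l_0}$,
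$$\sup_{d\in S_l}|N_{r_\beta-j}(d)|\le Clw_j\quad\text{for all }j\text{ and all }l\ge l_0 .$$
By (B.7), an accepted shift in $S_l$ would then force $2^l\le Cl$. This is impossible for $l\ge l_0$ once $a$ is large. Enlarging $a$ until $Ce^{-l_0}\le\epsilon$ completes the proof. $\square$

### B.2 Proof of Theorem 3.2

We use mixtures over random signs, as in Ingster and Suslina (2003). Part (b) also mixes over resolutions, as in Spokoiny (1996).

*A Gaussian submodel.* Let the covariates be independent and uniform on $\{-1,1\}^{p_s}$. Pick a non-zero coordinate $c_s^*$ of $\mathbf c_s$. Let the corresponding component of $\boldsymbol\theta_s$ be $m_s/c_s^*$, and let the others vanish. Let the errors be independent of each other and of the covariates, with $|c_s^*|e_{i,s}\sim N(-z_\tau,1)$, where $z_\tau$ is the standard normal $\tau$-quantile.

Conditions (A2)–(A4) hold for large $M$. The experiment is equivalent to observing independent variables $Z_{i,s}\sim N(m_s(i/n_s),1)$.

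**Proof of (a).** Put $\Lambda=\Lambda_k$ and $K=\min(k,\lfloor n^{1/(4\beta+1)}\rfloor)$, so that $\Lambda\le C\log(eK)$. Choose $b\asymp(\sqrt\Lambda/n)^{2/(4\beta+1)}$ with $1/(Kb)$ an integer. This is possible because $Kb\to0$.

Call a cell $[\nu b,(\nu+1)b]\subset[0,1]$ *active* if its distance from $K^{-1}\mathbb Z$ is at least $(1-\bar d)/(4K)$. The excluded neighbourhoods occupy at most $7/8$ of $[0,1-\bar d]$. Hence that interval contains at least $c/b$ active cells.

Fix a smooth function $\Psi$ supported in $(0,1)$ with $\|\Psi\|=1$. For signs $\sigma_{s,\nu}$, put
$$\bar m(t)=-c_0K^{-\beta}\cos(\pi Kt),\qquad\Psi_\nu(t)=\iota b^\beta\Psi(t/b-\nu),\qquad m_s=\bar m+\sum_{\nu\text{ active}}\sigma_{s,\nu}\Psi_\nu .$$
For small constants $c_0$ and $\iota$, the curves lie in $\mathcal H(\beta,L)$ and (A1) holds. On active cells, $|\bar m'|\ge cc_0K^{1-\beta}$, whereas $|\Psi_\nu'|\le C\iota b^{\beta-1}\le C\iota K^{1-\beta}$. So $m_s\in\mathcal M_K$ for small $\iota$.

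*The alternative.* Let $Q$ be the mixture under independent uniform signs. Fix $d\le\bar d$ and condition on $m_2$. By Bessel's inequality,
$$\|g_d\|^2\ge\sum_\nu\big(\sigma_{1,\nu}\|\Psi_\nu\|-z_\nu\big)^2.$$
The sum runs over the active cells in $[0,1-\bar d]$, and the numbers $z_\nu$ do not depend on the signs $\sigma_{1,\cdot}$.

The terms are independent. Each is at least $\|\Psi_\nu\|^2=\iota^2b^{2\beta+1}$ with probability at least $1/2$. Hoeffding's inequality gives $\|g_d\|\ge c\iota b^\beta$ except with probability $e^{-c/b}$. Take a union bound over a grid of mesh $1/n$, and use $\|g_d-g_{d'}\|\le C|d-d'|$. It follows that
$$\inf_{d\le\bar d}\|g_d\|\ge c\iota b^\beta\quad\text{with prior probability }1-o(1).\tag{B.8}$$

*The null.* Let $K'=1+\lfloor\bar dK/2\rfloor$, and let $d_l=2l/K$ for $0\le l<K'$. Each $d_l$ is at most $\bar d$, and is a period of $\bar m$ and of the pattern of active cells. Let $Q_l$ be the mixture in which $\sigma_{2,\nu+d_l/b}=\sigma_{1,\nu}$ whenever both signs exist, the signs being otherwise independent and uniform. Its prior is supported on $\mathcal N_n(\beta,k)$.

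Put
$$X_{s,\nu}=\sum_i\Psi_\nu(i/n_s)\big(Z_{i,s}-\bar m(i/n_s)\big),\qquad v_{s,\nu}=\sum_i\Psi_\nu^2(i/n_s)\le C\iota^2\sqrt{\Lambda b},$$
and $U_{s,\nu}=\tanh X_{s,\nu}$. The identity $\cosh(x+y)=\cosh x\cosh y\,(1+\tanh x\tanh y)$ gives
$$L_l:=\frac{dQ_l}{dQ}=\prod_\nu\big(1+U_{1,\nu}U_{2,\nu+d_l/b}\big).$$
Under $Q$, the $U_{s,\nu}$ are independent and symmetric, with $\mathbb EU_{s,\nu}^2\le v_{s,\nu}+v_{s,\nu}^2\le2v_{s,\nu}$. There are at most $1/b$ factors. So for small $\iota$,
$$\mathbb E_QL_l^2\le\exp(C\iota^4\Lambda)\le(eK)^{C\iota^4}\le1+C\iota^4K .$$

For $l\ne l'$, regard the factors of $L_lL_{l'}$ as edges on the vertices $(s,\nu)$. A cycle would have to alternate between the two matchings. Every two steps would then move the index by the same non-zero amount, so there is no cycle. Every non-empty set of edges thus has a vertex of degree one, and the corresponding product has mean zero. Hence $\mathbb E_QL_lL_{l'}=1$.

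Since $K'\ge\bar dK/2$, we conclude that
$$\chi^2\Big(\frac1{K'}\sum_lQ_l,\ Q\Big)\le C\iota^4K/K'\le C\iota^4 .$$
By (B.8), with $a=c\iota$, the two errors of any test add up to at least $1-C\iota^2-o(1)$. Choose $\iota$ small.

**Proof of (b).** Put $\Lambda=\log\log n$, and take $G=\lfloor\sqrt{\log n}\rfloor$ equally spaced values of $\beta$ in $[\beta_1,\beta_2]$. For each of them, use the construction above with $K=1$, $\bar m(t)=c_0t$, all cells active, and $m_2=\bar m$. Both curves are increasing, and the proof of (B.8) is unchanged.

Let $L_\beta$ be the likelihood ratio of this mixture with respect to the null law with $m_1=m_2=\bar m$. Under that law,
$$\mathbb EL_\beta^2=\prod_\nu\cosh v_{1,\nu}\le\exp(C\iota^4\Lambda)=o(G)$$
for small $\iota$.

Consider two different values $\beta,\beta'$, with cell widths $b>b'$ and bumps $\Psi_\nu,\tilde\Psi_{\nu'}$. For independent sign vectors $\sigma,\sigma'$,
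$$\mathbb EL_\beta L_{\beta'}=\mathbb E\exp(\sigma^\top B\sigma'),\qquad B_{\nu\nu'}=\sum_i\Psi_\nu(i/n_1)\tilde\Psi_{\nu'}(i/n_1).$$
Apply Bessel's inequality to each of the $1/b$ rows of $B$. This gives
$$\sum_{\nu,\nu'}B_{\nu\nu'}^2\le Cb^{-1}\sqrt{\Lambda b}\sqrt{\Lambda b'}\le C\Lambda e^{-c\sqrt{\log n}}\to0 .$$
Since $\cosh x\le e^{x^2/2}$, replacing the signs by standard normal variables increases the expectation. Therefore $\mathbb EL_\beta L_{\beta'}\le\det(I-BB^\top)^{-1/2}=1+o(1)$.

It follows that $\mathbb E(G^{-1}\sum_\beta L_\beta-1)^2\to0$, which proves (b). $\square$

### B.3 Proof of Corollary 3.3

By (2.4) and (B.1), on $\mathcal E$ every $d\in\hat{\mathcal C}$ satisfies $\|g_d\|_\infty\le2n^{-1/4}$.

(a) If $t\le1-\max(d,d_0)$, then
$$m_1(t)-m_2(t+d)=m_2(t+d_0)-m_2(t+d).$$
If $d<d_0$ and $1-d_0<t\le1-d$, the same difference equals
$$[m_1(t)-m_1(1-d_0)]+[m_2(1)-m_2(t+d)].$$
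Hence $g_d$ has constant sign and $|g_d|\ge c_0|d-d_0|$. On $\mathcal E$, this implies $\hat{\mathcal C}\subset[0,(1+\bar d)/2]$ for large $n$. It also gives $\|\mathcal Ig_d\|\ge c_0|d-d_0|/\sqrt3$. Apply Theorem 3.1(b) with $(1+\bar d)/2$ in place of $\bar d$.

(b) On $\mathcal E$, every $d\in\hat{\mathcal C}$ satisfies
$$m_1(1-d)\ge u_1-2n^{-1/4},\qquad m_2(d)\le u_0+2n^{-1/4}.\tag{B.9}$$
Since $m_1(0)\le u_0$ and $m_1'\le C$, we get $1-d\ge c$.

Choose a smooth function $\Phi$ with compact support in $(u_0,u_1)$ and $\int\Phi\kappa\ne0$. For large $n$, (B.9) shows that $\Phi(m_1(t))=0$ for $t\ge1-d$ and $\Phi(m_2(t))=0$ for $t\le d$. By a change of variables,
$$\rho_n\int\Phi\kappa=\int_0^1\Phi(m_1)-\int_0^1\Phi(m_2)=(1-d)\int_0^1g_dw,$$
where
$$w(u)=\int_0^1\Phi'\big(m_2(d+(1-d)u)+zg_d(u)\big)\,dz.$$
Here $w(1)=0$ and $\|w'\|_\infty\le C$. Integration by parts gives $\rho_n\le C\|\mathcal Ig_d\|$. Since $\sqrt n\rho_n\to\infty$, Theorem 3.1(b) with $\bar d=1-c$ shows that $\mathbb P(\hat{\mathcal C}\ne\emptyset)\to0$. $\square$

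## C Proof of Proposition 2.1

Because $\lambda\ge2$, constants can be absorbed into powers of $\lambda$. We may assume $2^r>\lambda^{C_0}$ for a large constant $C_0$, since otherwise the trivial covering suffices. This makes all the resolutions used below admissible in Proposition D.1.

*Step 1: for $d\in S$, the variation of $g=g_d$ is large and spread out.* By (D.2) and (D.3) at resolution $r$,
$$\|g\|\le C\lambda b^\beta,\qquad\|g'\|\le C\lambda b^{\beta-1}.\tag{C.1}$$

Let $j_1$ be the smallest integer $j\ge0$ with $C\lambda^22^{-j/4}\le1/2$, where $C$ is the constant in (D.1). Then $2^{j_1}\le\lambda^C$, and (D.1) gives
$$\|g\|^2\le\tfrac12b^{2\beta}+C(2^{j_1}b)^\beta\|g\|_1.$$
Since $\|g\|\ge b^\beta$, we obtain $\|g\|_1\ge\lambda^{-C_1}b^\beta$.

Let $j_2$ be the smallest integer $j\ge0$ with $\lambda2^{-j/8}\le\lambda^{-C_1}/2$. Again $2^{j_2}\le\lambda^C$. The inequality
$$\|g\|_1\le\|P_{r-j_2}g\|+2^{j_2}b\|g'\|_1$$
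now gives $\|g'\|_1\ge\lambda^{-C_2}b^{\beta-1}$.

By (C.1) and the Cauchy–Schwarz inequality, there is $C_3$ such that
$$\int_{[0,1]\setminus E}|g'|\ge\tfrac12\lambda^{-C_2}b^{\beta-1}\quad\text{whenever }E\text{ has measure at most }\lambda^{-C_3}.\tag{C.2}$$

*Step 2: two points of $S$ are either very close or far apart.* Let $d$ and $d'=d+\delta$ belong to $S$, with
$$0<\delta\le\delta_0:=(1-\bar d)\lambda^{-C_3}/(4k).$$
Write $f_d(t)=m_1(t)-m_2(t+d)$. For $0\le t\le1-d'$,
$$m_1(t+\delta)-m_1(t)=f_d(t+\delta)-f_{d'}(t),$$
$$m_2(t+d+\delta)-m_2(t+d)=f_d(t)-f_{d'}(t).$$
Let $\varphi$ be either of the functions $m_1$ and $m_2(\cdot+d)$ on $[0,1-d]$. By (C.1), applied at $d$ and at $d'$,
$$\int_0^{1-d'}|\varphi(t+\delta)-\varphi(t)|\,dt\le C\lambda b^\beta.$$

Let $F\subset[0,1-d]$ be the set of points within $\delta$ of an endpoint of a monotone piece of either function. Its measure is at most $4k\delta$. If $u\in[0,1-d]\setminus F$ and $t\in[u-\delta,u]$, then $\varphi$ is monotone on $[t,t+\delta]$. For such $t$ we have $|\varphi(t+\delta)-\varphi(t)|=\int_t^{t+\delta}|\varphi'|$. Fubini's theorem therefore gives
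$$\delta\int_{[0,1-d]\setminus F}|\varphi'|\le C\lambda b^\beta .$$
Adding the two choices of $\varphi$ gives the same bound for $f_d'$.

Variation is unchanged by the rescaling $t=(1-d)u$, and $E=F/(1-d)$ has measure at most $\lambda^{-C_3}$. So (C.2) yields $\delta\le\lambda^{C_4}b$.

*Step 3: the covering.* Split $[0,\bar d]$ into at most $k\lambda^C$ intervals of length at most $\delta_0$. By Step 2, the part of $S$ in each of them has diameter at most $\lambda^{C_4}b$. That part is covered by $\lambda^{C_4}+1$ intervals of length $b$. $\square$

## D Technical propositions

Inequality (D.2) below is known; see Ingster and Suslina (2003) and Arias-Castro, Pelletier and Saligrama (2018). We need the refinement (D.1), so we include the proof.

**Proposition D.1.** *Let $\beta>1$ and $g\in\mathcal H(\beta,L')$. If $2^r\ge\lceil\beta\rceil$, then, with $C=C(\lceil\beta\rceil,L')$,*
$$\|g\|^2\le C\|P_rg\|^2+C2^{-r\beta}\|g\|_1,\tag{D.1}$$
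$$\|g\|\le C\|P_rg\|+C2^{-r\beta},\tag{D.2}$$
$$\|g'\|\le C2^r\|g\|+C2^{-r(\beta-1)}.\tag{D.3}$$

*Proof.* Let $N$ be the smallest power of two with $N\ge\lceil\beta\rceil$. Group the dyadic intervals of length $2^{-r}$ into runs of $N$ consecutive intervals. On a run $U$, Taylor's theorem gives a polynomial $p$ of degree less than $N$ with
$$|g-p|\le C2^{-r\beta},\qquad|g'-p'|\le C2^{-r(\beta-1)}.$$

A polynomial of degree less than $N$ with mean zero on $N$ disjoint intervals has $N$ zeros, and so vanishes. Equivalence of norms in finite dimension, together with scaling, gives $\sup_U|p|\le C\sup_U|P_rp|$.

Define $G$ to equal $\sup_U|P_rg|$ on each run $U$. Then $|g|\le CG+C2^{-r\beta}$ and $\|G\|\le\sqrt N\|P_rg\|$. This proves (D.2). Multiplying the pointwise bound by $|g|$ and integrating gives
$$\|g\|^2\le C\|g\|\|P_rg\|+C2^{-r\beta}\|g\|_1,$$
which implies (D.1). Finally, (D.3) follows from $\|p'\|_{L^2(U)}\le C2^r\|p\|_{L^2(U)}$. $\square$

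In the next lemma we fix a sample and omit the index $s$ from the observations.

**Lemma D.2.** *Let $\varphi_i,a_i,\tilde a_i$ be non-random $C$-Lipschitz functions that vanish at the origin. For $z\in\{0,1\}$, put*
$$\zeta_i=\varphi_i(\mathbf x_i)\big[\psi_\tau(e_i-a_i(\mathbf x_i))-z\,\psi_\tau(e_i-\tilde a_i(\mathbf x_i))\big].$$

*(i) For each $q\ge1$ there is a function $\zeta_i^{(q)}$ of $\{\varepsilon_\nu:|\nu-in/n_s|\le q\}$ with $|\zeta_i^{(q)}|\le Cq$ and $\mathbb E(\zeta_i-\zeta_i^{(q)})^2\le Ce^{-cq}$.*

*(ii) For every index set $I$,*
$$\operatorname{Var}\sum_{i\in I}\zeta_i\le C|I|,\qquad\sum_{i\in I}(\zeta_i-\mathbb E\zeta_i)\prec1+\Big(\sum_{i\in I}\mathbb E\zeta_i^2\Big)^{1/2}.$$

*Proof.* Evaluate the formula for $\zeta_i$ at $(\mathbf x_i^{(q)},e_i^{(q)})$, and truncate at $\pm Cq$. By (A2) and (A3), the following hold outside an event of probability $Ce^{-cq}$:

- $|\mathbf x_i|\le q$;
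- both approximation errors are at most $\chi^{q/2}$;
- $e_i$ is farther than $C\chi^{q/2}$ from $a_i(\mathbf x_i)$ and from $\tilde a_i(\mathbf x_i)$.

In that case the indicators agree and the truncation is inactive, so $|\zeta_i-\zeta_i^{(q)}|\le C\chi^{q/2}$. On the exceptional event, use $\mathbb E\zeta_i^4\le C$ and the Cauchy–Schwarz inequality. This proves (i).

The variables $\zeta_i^{(q)}$ and $\zeta_{i'}^{(q)}$ are independent when $|i-i'|>2q$. So (i) gives $|\operatorname{Cov}(\zeta_i,\zeta_{i'})|\le Ce^{-c|i-i'|}$, and the variance bound follows.

For the last claim, take $q=\lceil\log^2n\rceil$. Replacing each $\zeta_i$ by $\zeta_i^{(q)}$ changes the centred sum by an amount $\prec n^{-1}$. Split $I$ into residue classes modulo $2q+1$, and apply (T2) with $N=1$ to each class. $\square$

**Proposition D.3.** *There are $\epsilon_0>0$ and, on an enlarged space, independent centred Gaussian vectors $\boldsymbol\xi_{j,v}\in\mathbb R^2$ with $\|\operatorname{Cov}\boldsymbol\xi_{j,v}\|\le C/\ell$, such that the event*
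$$\max_{j,v}|\mathbf Y_{j,v}-\mathbf m(t_j)-\boldsymbol\xi_{j,v}|\le n^{-1/2-\epsilon_0}$$
*is overwhelming.*

*Proof.* By (A.1), we can fix $\epsilon,\epsilon_0>0$ such that
$$\Xi:=h^{\beta_0}+n^{2\epsilon}\ell^{-3/4}=o(n^{-1/2-\epsilon_0}).$$

*Step 1: Bahadur representation.* Fix $s,j,v$. Sums run over $i/n_s\in B_{j,v}$. Put
$$u_i=\frac{i/n_s-t_j}h,\qquad\mathbf z_i=(\mathbf x_i^\top,u_i\mathbf x_i^\top)^\top,\qquad H=\sum_i\mathbb E[f_i(0\mid\mathbf x_i)\mathbf z_i\mathbf z_i^\top].$$
By (A4),
$$H\succeq M^{-1}\sum_i\begin{pmatrix}1&u_i\\u_i&u_i^2\end{pmatrix}\otimes I\succeq c\ell I.$$

Write the argument of (2.1) as $(\boldsymbol\theta(t_j),h\boldsymbol\theta'(t_j))+\mathbf w$, with $\mathbf w=(\mathbf w_1,\mathbf w_2)$. The $i$th residual is then $e_i-\mathbf x_i^\top\mathbf b_i(\mathbf w)$. By (A1), the non-random vector $\mathbf b_i(\mathbf w)$ equals $\mathbf w_1+u_i\mathbf w_2+O(h^{\beta_0})$. Define
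$$\mathbf S(\mathbf w)=\sum_i\mathbf z_i\psi_\tau\big(e_i-\mathbf x_i^\top\mathbf b_i(\mathbf w)\big),\qquad\mathbf S_0=\sum_i\mathbf z_i\psi_\tau(e_i).$$
We have $\mathbb E\mathbf S_0=0$, and $\mathbf S_0\prec\ell^{1/2}$ by Lemma D.2.

Let $\delta=n^\epsilon\ell^{-1/2}$ and $|\mathbf w|\le\delta$. By (A3),
$$\mathbb E\mathbf S(\mathbf w)=-H\mathbf w+O(\ell h^{\beta_0}+\ell\delta^2).$$
The summands of $\mathbf S(\mathbf w)-\mathbf S_0$ have second moments $O(\delta)$. So Lemma D.2 gives
$$\mathbf S(\mathbf w)-\mathbf S_0-\mathbb E\mathbf S(\mathbf w)\prec(\ell\delta)^{1/2}.$$
Furthermore,
$$\sup_{|\mathbf w'-\mathbf w|\le1/n}|\mathbf S(\mathbf w')-\mathbf S(\mathbf w)|\le2\sum_i|\mathbf x_i|\,\mathbf 1\Big(-\frac{2|\mathbf x_i|}n<e_i-\mathbf x_i^\top\mathbf b_i(\mathbf w)\le\frac{2|\mathbf x_i|}n\Big).$$
The right side has mean $O(1)$, and it is $\prec1$ by Lemma D.2. Using a $1/n$-net, we conclude that the event
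$$\sup_{|\mathbf w|\le\delta}|\mathbf S(\mathbf w)-\mathbf S_0+H\mathbf w|\le C\ell\,\Xi,\qquad|H^{-1}\mathbf S_0|\le\delta/2$$
is overwhelming.

We now use convexity, in the manner of Pollard (1991). The vector $-\mathbf S(\mathbf w)$ is a subgradient of (2.1). Put $\mathbf w^*=H^{-1}\mathbf S_0$, and let $C'$ be a large constant. On the above event, the sphere $|\mathbf w-\mathbf w^*|=C'\Xi$ lies in $\{|\mathbf w|\le\delta\}$, and on this sphere
$$\langle-\mathbf S(\mathbf w),\mathbf w-\mathbf w^*\rangle\ge c\ell(C'\Xi)^2-C\ell\,\Xi\cdot C'\Xi>0.$$
So every minimiser lies within $C'\Xi$ of $\mathbf w^*$. Consequently
$$Y_{s,j,v}-m_s(t_j)=\ell^{-1}\sum_i\zeta_{i,s}+O(\Xi),\qquad\zeta_{i,s}=\mathbf a_{i,s}^\top\mathbf x_{i,s}\psi_\tau(e_{i,s}),$$
where the vectors $\mathbf a_{i,s}$ are non-random and bounded.

*Step 2: coupling.* Let $q=\lceil\log^2n\rceil$. Cut each $B_{j,v}$ into $O(\ell^{1/2})$ intervals, called cells, with lengths between $\ell^{1/2}/n$ and $2\ell^{1/2}/n$. Discard the observations within $2q/n$ of a cell endpoint. Each $B_{j,v}$ loses $O(q\ell^{1/2})$ terms, whose sum is $\prec\ell^{1/4}$ by Lemma D.2.

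In the remaining terms, replace $\zeta_{i,s}$ by $\zeta_{i,s}^{(q)}$, at a cost $\prec n^{-1}$. Summing within a cell gives a vector $U\in\mathbb R^2$, with one coordinate for each sample. Different cells use disjoint sets of innovations, so these vectors are independent.

By Lemma D.2, $U\prec\ell^{1/4}$ and $\mathbb E|U|^2\le C\ell^{1/2}$. Also $|U|\le n$, and $\mathbb EU=O(n^{-D})$ for every $D$. Replace $U$ by $U\mathbf 1(|U|\le n^\epsilon\ell^{1/4})$ minus its mean. The total change is again $\prec n^{-1}$.

Apply (T3) with $t=n^{2\epsilon}\ell^{1/4}$, independently for each $(j,v)$. Dividing the resulting Gaussian vectors by $\ell$ gives $\boldsymbol\xi_{j,v}$. Their covariances are $O(1/\ell)$, and the total error is $O(\Xi)$ on an overwhelming event. $\square$

**Proposition D.4.** *Let $\mathbf W=\sum_j\frac12(\boldsymbol\xi_{j,1}+\boldsymbol\xi_{j,2})\phi_j$. Then $\|\Gamma_d\|\le C$ for $d\le\bar d$, and (B.1)–(B.4) hold as stated in Section B.1.*

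*Proof. Step 1: operator bounds.* Each $\phi_j$ is bounded by $3/2$ and supported within $2h$ of $t_j$. Hence
$$\Big\|\sum_jz_j\phi_j\Big\|^2\le Ch\sum_jz_j^2.\tag{D.4}$$
So the covariance operator of $\sqrt n\mathbf W$ has norm at most $Cnh/\ell=C$. Next, for $d,d'\le\bar d$,
$$\|A_{r,d}\|\le C,\qquad\|A_{r,d}-A_{r,d'}\|\le C(2^r|d-d'|)^{1/2}.\tag{D.5}$$
The first bound follows from a change of variables, and it gives $\|\Gamma_d\|\le C$.

For the second bound we may assume $\delta=|d-d'|\le2^{-r}$. The coefficient of $A_{r,d}\mathbf f$ on the normalised indicator of a dyadic interval $I$ is
$$\frac{2^{r/2}}{1-d}\Big(\int_{(1-d)I}f_1-\int_{d+(1-d)I}f_2\Big).$$
Passing from $d$ to $d'$ changes $1/(1-d)$ by $O(\delta)$ and moves each endpoint by at most $\delta$. The intervals swept by the endpoints have bounded overlap. By the Cauchy–Schwarz inequality, the squared changes of the coefficients add up to at most $C2^r\delta\|\mathbf f\|^2$.

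*Step 2: proof of (B.1).* The interpolation error of $\mathbf m$ is $O(h^{\beta_0})$, and $\|\mathbf W\|_\infty\prec\ell^{-1/2}$. Combine these facts with Proposition D.3 and (A.1).

*Step 3: proof of (B.2) and (B.3).* First fix $d$. Put
$$\boldsymbol\eta_j=\tfrac12(\boldsymbol\xi_{j,1}-\boldsymbol\xi_{j,2}),\qquad\mathbf u_j=\sqrt nA_{R,d}(\boldsymbol\eta_j\phi_j),\qquad\tilde\Gamma_d=\sum_j\mathbf u_j\mathbf u_j^\top .$$
The $\boldsymbol\eta_j$ are independent and have the same covariances as the coefficients of $\mathbf W$. Thus $\mathbb E\tilde\Gamma_d=\Gamma_d$.

We have $\|P_rf\|^2\le2^r\|f\|_1^2$ and $|\boldsymbol\eta_j|^2\prec1/\ell$. It follows that $\|P_r\mathbf u_j\|^2\prec2^rh$. Truncate $|\boldsymbol\eta_j|^2$ at $n^\epsilon/\ell$, with $\epsilon>0$ arbitrary. This alters expectations by $O(n^{-D})$ for every $D$, and afterwards
$$\sum_j\mathbb E(\mathbf u_j\mathbf u_j^\top)^2\preceq Cn^\epsilon2^Rh\,\Gamma_d.$$
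The matrix and scalar cases of (T2) now give
$$\|\tilde\Gamma_d-\Gamma_d\|\prec(2^Rh)^{1/2},\qquad\operatorname{tr}P_r(\tilde\Gamma_d-\Gamma_d)\prec\sqrt J\,2^rh=2^{r/2}(2^rh)^{1/2}.$$

Let $\mathbf U$ be the matrix with columns $\mathbf u_j$, and define $\hat{\mathbf U}$ in the same way from $\hat{\boldsymbol\eta}_j$. Then $\tilde\Gamma_d=\mathbf U\mathbf U^\top$ and $\hat\Gamma_d=\hat{\mathbf U}\hat{\mathbf U}^\top$. By (D.4) and Proposition D.3, on an overwhelming event,
$$\|\hat{\mathbf U}-\mathbf U\|\le Ch^{1/2}n^{-\epsilon_0},\qquad\|\mathbf U\|\le C.$$
So $\|\hat\Gamma_d-\tilde\Gamma_d\|\le Ch^{1/2}n^{-\epsilon_0}$. The corresponding traces against $P_r$ differ by at most
$$C2^rh^{1/2}n^{-\epsilon_0}\le C2^{r/2}n^{-\epsilon_0}.$$
With (A.1), this proves (B.2) at the fixed $d$ for small $\epsilon_1$.

The variable $n\langle A_{r,d}\mathbf m,A_{r,d}\mathbf W\rangle$ is centred normal with variance at most $Cs_r^2(d)$. So (B.3) holds at a fixed $(r,d)$ except with probability $n^{-12}$.

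Take a union bound over $r$ and over a grid of shifts of mesh $n^{-10}$. On the overwhelming event where $\|\mathbf W\|\le1$ and $\max_j|\hat{\boldsymbol\eta}_j|\le1$, (D.5) shows that all the quantities involved change by $O(n^{-3})$ between neighbouring grid points. After decreasing $\epsilon_1$, (B.2) and (B.3) hold for all $d\le\bar d$.

*Step 4: proof of (B.4).* The operator $A_{r,d}^*A_{r,d}-A_{r,d'}^*A_{r,d'}$ has rank at most $2^{r+1}$. By (D.5) and (T1),
$$\mathbb P\big(|N_r(d)-N_r(d')|>C(2^r|d-d'|)^{1/2}\omega_r(y)\big)\le4e^{-y}.$$
Bisect $I$ repeatedly, and apply this bound with $y+l$ to the $2^l$ increments at level $l$. Apply (T1) at one endpoint of $I$. The total failure probability is at most $C\sum_l2^le^{-y-l}\le Ce^{-y}$. Otherwise, by continuity of $N_r$,
$$\sup_{d\in I}|N_r(d)|\le C\sum_{l\ge0}2^{-l/2}\omega_r(y+l)\le C\omega_r(y).\qquad\square$$
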